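# Lagrangian Multipliers without Interior Points: A Counterexample on $\ell_1^+$ and a Relative Independence Theorem on $c_0^+$

Claude

*Autonomous unpublished manuscript*

**Abstract**

For set-valued vector problems with equality and inequality constraints and a convex conic image, we ask whether the algebraic interior assumptions of the multiplier theorems can be replaced by a necessary condition, bounded steepness along each ray. The answer is negative when the cone of constraint values is the positive cone of $\ell_1$. For the positive cone of $c_0$ it is independent of ZFC, provided that a weakly compact cardinal is consistent.

**Key words:** Generalized subconvexlikeness, algebraic interior, Lagrangian multipliers, linear minorants, entropy, independence.

## 1. Introduction

Multiplier theorems in spaces without topology usually rest on interior points. Huang and Li [1] obtained Kuhn–Tucker conditions and operator multipliers for generalized subconvexlike set-valued problems. They assumed a Slater point, and that the origin is an algebraic interior point of the range of the equality map. Zhou, Yang and Peng [2] worked with relative algebraic interiors, and convex calculus and duality under core conditions were developed in [3,4]. In the normed setting, Gale [5] characterized the existence of multipliers by bounded steepness of the value function.

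Without a norm, one can still require bounded steepness along each ray. This condition is necessary. Under convexity it is sufficient when the cone $Q$ of constraint values has a relative algebraic interior point. It cannot be expected to suffice in general, since the Hahn–Banach theorem fails for sublinear functionals taking the value $+\infty$ (Simons [6], Anger and Lembcke [7]). These facts do not say what happens for a prescribed cone without such a point, for example $\ell_1^+$ or $c_0^+$.

Call $Q$ a *multiplier cone* if the ray condition always gives multipliers under the convexity hypothesis (C) of Section 2. No continuity is required of the multipliers. We prove the following.

* The positive cones of $\ell_1$, $L_1[0,1]$ and the trace class are not multiplier cones. In particular, some real-valued convex function on a compact metrizable simplex has no affine minorant at all.
* If the dominating number $\mathfrak d$ equals $\aleph_1$, a closed generating cone in a separable Banach space is a multiplier cone exactly when it has an interior point.
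* After a finite support Hechler iteration of weakly compact length, the positive cones of $c_0$, $C_0(\mathbb R^d)$ and the compact operators are multiplier cones, although they have no relative algebraic interior.

So, if a weakly compact cardinal is consistent, ZFC does not decide whether the ray condition can replace interiority on $c_0^+$.

Several ideas are borrowed. Entropy as an almost linear function on $\ell_1$ is due to Ribe [8]; see also Kalton [9]. Here it is extended to the whole positive cone so that it stays exactly convex. The second construction adapts the coherent sequences used to build Aronszajn trees [10], and its hypothesis is the one used by Dow, Simon and Vaughan [11] for derived limits. The model in the third result, and the use of $\Delta$-systems of Hechler conditions in it, come from Bergfalk and Lambie-Hanson [12].

Section 2 reduces the question to linear minorants. Section 3 contains the counterexamples, and Section 4 the positive theorem and the independence result.

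## 2. Notations and Preliminaries

We work in ZFC and name every additional hypothesis. Let $Y\ne\{O\}$, $Z$, $W$ be real linear spaces. A star denotes the algebraic dual or the algebraic dual cone, and $B^i$ is the algebraic interior of $B$. Cones contain $O$, and $\operatorname{cone}(B)=\{tb\mid t\ge0,\ b\in B\}$.

Let $Y_+\subset Y$ be a pointed convex cone with $Y_+^i\neq\emptyset$, and fix $e\in Y_+^i$. Recall that $O\notin Y_+^i$, that $Y_++Y_+^i\subset Y_+^i$, and that nonzero elements of $Y_+^*$ are positive on $Y_+^i$. Let $Z_+\subset Z$ be any convex cone.

Let $F,G,H$ map a set $D$ to the nonempty subsets of $Y,Z,W$, respectively. Consider the problem

$$\min F(x)\quad\text{subject to}\quad -G(x)\cap Z_+\ne\emptyset,\quad O\in H(x),\quad x\in D. \tag{P}$$

Let $K$ be its feasible set, and fix $x_0\in K$ and $y_0\in F(x_0)$. The pair $(x_0,y_0)$ is a *weak minimizer* if $(y_0-F(K))\cap Y_+^i=\emptyset$.

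**Definition 2.1** A *Kuhn–Tucker multiplier* is a triple $(y^*,z^*,w^*)\in Y_+^*\times Z_+^*\times W^*$ with $y^*\ne O$ such that, elementwise,

$$\langle F(x),y^*\rangle+\langle G(x),z^*\rangle+\langle H(x),w^*\rangle\ge\langle y_0,y^*\rangle,\quad\forall x\in D. \tag{1}$$

A *Lagrangian multiplier* is a pair of linear operators $T:Z\to Y$, $M:W\to Y$ such that $T(Z_+)\subset Y_+$, $O\in T(G(x_0))$, and

$$\big(y_0-F(x)-T(G(x))-M(H(x))\big)\cap Y_+^i=\emptyset,\quad\forall x\in D. \tag{2}$$

Put

$$E=\operatorname{cone}\Big(\bigcup_{x\in D}(F(x)-y_0)\times G(x)\times H(x)\Big)+Y_+^i\times Z_+\times\{O\}.$$

The projection $Q$ of $E$ onto $Z\times W$ is the *constraint cone* of (P). For $v\in Q$ let $E_v=\{y\mid (y,v)\in E\}$. We use two conditions.

**(C)** $E$ is convex.

**(R)** $E_v\ne Y$ for every $v\in Q$.

Condition (C) is generalized subconvexlikeness with the cone $\{O\}$ on $W$. For $Y=\mathbb R$, condition (R) says that moving the right-hand side of the constraints to $tv$, $t>0$, lowers the optimal value below $y_0$ by at most $c_vt$, where $c_v$ may depend on $v$.

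**Lemma 2.1** Each of the following statements implies the next: a Kuhn–Tucker multiplier exists; a Lagrangian multiplier exists; (R) holds; $(x_0,y_0)$ is a weak minimizer.

**Proof.** Given (1), normalize $\langle e,y^*\rangle=1$ and, as in [1], put $T(z)=\langle z,z^*\rangle e$ and $M(w)=\langle w,w^*\rangle e$. Applying $y^*$ proves (2). Taking $x=x_0$ in (1) shows that $T(z)=O$ for $z\in G(x_0)\cap-Z_+$.

Now let $(T,M)$ be a Lagrangian multiplier and $v=(z,w)\in Q$. If $-T(z)-M(w)\in E_v$, then

$$t\big(y'-y_0+T(z')+M(w')\big)\in-Y_+^i$$

for some $t\ge0$, $x\in D$ and $(y',z',w')\in F(x)\times G(x)\times H(x)$. Necessarily $t>0$, which contradicts (2). Hence (R) holds.

Finally, if $y\in F(K)$ and $y_0-y\in Y_+^i$, then $E_O\supset\operatorname{cone}\{y-y_0\}+Y_+^i=Y$, so (R) fails. $\square$

**Definition 2.2** A convex cone $Q$ is a *multiplier cone* if a Kuhn–Tucker multiplier exists whenever (C) and (R) hold and the constraint cone is linearly isomorphic to $Q$.

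A *linear minorant* of $p:Q\to\mathbb R$ is a linear functional $\lambda$ with $\lambda\le p$ on $Q$.

**Lemma 2.2** A convex cone $Q$ is a multiplier cone if and only if every sublinear $p:Q\to\mathbb R$ has a linear minorant. If it is not, then for every $(Y,Y_+)$ there is an equality constrained problem with constraint cone $Q$ that satisfies (C) and (R) and has no Lagrangian multiplier.

**Proof.** Assume that the minorants exist, and that (C) and (R) hold. On $Y\times Q$ define

$$\varphi(y,v)=\inf\{t\in\mathbb R\mid y+te\in E_v\}.$$

This is finite, because $\emptyset\ne E_v\ne Y$, $E_v+Y_+\subset E_v$ and $e\in Y_+^i$. It is sublinear by (C). Also $\varphi\le0$ on $E$ and $\varphi(\pm e,O)=\mp1$.

Choose $\lambda\in(Z\times W)^*$ with $\lambda\le\varphi(O,\cdot)$ on $Q$, and put

$$s(y)=\inf_{v\in Q}\big(\varphi(y,v)-\lambda(v)\big).$$

Since $\varphi(O,v)\le\varphi(y,v)+\varphi(-y,O)$, we have $s(y)\ge-\varphi(-y,O)$. Thus $s$ is finite and sublinear on $Y$, and the Hahn–Banach theorem gives a linear $\mu\le s$. Then $\mu(e)=-1$, and $(y^*,z^*,w^*)=(-\mu,-\lambda)$ is nonnegative on $E$.

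For each $\varepsilon>0$, the set $E$ contains the translates by $(\varepsilon e,O,O)$ of $Y_+\times Z_+\times\{O\}$ and of every $(F(x)-y_0)\times G(x)\times H(x)$. Letting $\varepsilon\to0$ gives $y^*\in Y_+^*$, $z^*\in Z_+^*$ and (1).

Conversely, let $p$ be sublinear with no linear minorant. Fix $y_1^*\in Y_+^*$ with $\langle e,y_1^*\rangle=1$. Take $Z=\{O\}$, $W=Q-Q$, $D=Q$, $(x_0,y_0)=(O,O)$, and

$$F(x)=\{y\mid\langle y,y_1^*\rangle\ge p(x)\},\qquad G(x)=\{O\},\qquad H(x)=\{x\}. \tag{3}$$

Then $E=\{(y,O,x)\mid x\in Q,\ \langle y,y_1^*\rangle>p(x)\}$, so (C) and (R) hold. For any linear $M$, the functional $-y_1^*\circ M$ is not a minorant of $p$. Hence $p(x)+\langle M(x),y_1^*\rangle=-t<0$ for some $x\in Q$. The point $y=-M(x)-te$ lies in $F(x)$, and $y+M(x)\in-Y_+^i$. So (2) fails. $\square$

**Lemma 2.3** Let $p:Q\to\mathbb R$ be sublinear and $u\in Q$. Then $p$ has a linear minorant on

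$$Q_u=\{v\in Q\mid tu-v\in Q\text{ for some }t>0\}.$$

**Proof.** If $x\in Q_u-Q_u$, then $u\pm\varepsilon x\in Q$ for small $\varepsilon>0$. So the directional derivative $p'(u;\cdot)$ is finite and sublinear on the space $Q_u-Q_u$. It is at most $p$ on $Q_u$, and the Hahn–Banach theorem applies. $\square$

If $u$ is a relative algebraic interior point of $Q$, then $Q_u=Q$. This is the classical case in which $Q$ is a multiplier cone.

**Remark 2.1** Under (C), the interior assumption (iii) of Theorems 3.1 and 4.1 in [1] gives $Q=Z\times W$. Indeed, the Slater point gives $Q\supset Z\times\{O\}$, and $O\in(H(D))^i$ makes $Q$ project onto $W$.

The convexity assumption in [1] involves an auxiliary cone $W_+$ and follows from (C). It is accompanied by the hypothesis $-G(D\setminus K)\cap Z_+^i=\emptyset$, which we do not use. If $Z=\mathbb R$ and $G(x)=\{0\}$ are taken in (3), then assumptions (i) and (ii) of both theorems hold, for every admissible $W_+$, and there is still no multiplier.

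**Lemma 2.4** Let $B$ be a subspace of a linear space $V$. Let $\Phi:Q\to V$ satisfy

$$\Phi(u+v)-\Phi(u)-\Phi(v)\in B,\qquad \Phi(tu)-t\Phi(u)\in B\qquad(u,v\in Q,\ t\ge0).$$

Then there is a linear $\Lambda:Q-Q\to V$ with $\Phi(v)-\Lambda(v)\in B$ for all $v\in Q$.

**Proof.** Let $\pi:V\to V/B$ be the quotient map. The map $\pi\circ\Phi$ is additive and positively homogeneous, so it extends linearly to $Q-Q$. Compose this extension with a linear right inverse of $\pi$. $\square$

## 3. Failure of the Optimality Conditions

Logarithms are to base $2$.

**Theorem 3.1** Assume that:

(i) $Q$ is a closed convex cone in a Banach space;

(ii) there is a constant $c$ such that, for every $n$, there are $x_1,\dots,x_n\in Q$ of norm at most $1$ and linear functionals $f_1,\dots,f_n$, nonnegative on $Q$, with

$$f_i(x_j)=\delta_{ij},\qquad \sum_i f_i(v)\le c\|v\|\quad(v\in Q).$$

Then $Q$ is not a multiplier cone.

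**Proof.** For $t\in\mathbb R^n_+$ put $|t|=\sum_it_i$ and

$$h(t)=\sum_it_i\log t_i-|t|\log|t|,\qquad 0\log0=0.$$

By concavity of entropy, $h$ is sublinear. For $a,b\ge0$ we have

$$0\le(a+b)\log(a+b)-a\log a-b\log b\le a+b.$$

Applying the left inequality to the coordinates and the right one to their sums gives

$$0\le h(s)+h(t)-h(s+t)\le|s+t|. \tag{4}$$

For $k\ge1$ use (ii) with $n_k=2^{4^k}$. Call the resulting points $x_{k,i}$, and let $S_k:Q\to\mathbb R_+^{n_k}$ be the map given by the functionals. Define

$$\Phi(v)=\big(2^{-k}h(S_kv)\big)_{k\ge1}.$$

By (4) and (ii), Lemma 2.4 applies with $V$ the space of all sequences and $B=\ell_1$. With the resulting $\Lambda$, put

$$p(v)=\sum_{k\ge1}\big(2^{-k}h(S_kv)-\Lambda(v)_k\big).$$

The series converges absolutely and its terms are sublinear. So $p$ is finite and sublinear on $Q$.

Suppose that $p$ has a linear minorant $\lambda$, and let $g=p-\lambda\ge0$. Linear terms cancel in additive defects, so (4) gives

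$$g(u)+g(v)\le g(u+v)+c\|u+v\|\qquad(u,v\in Q). \tag{5}$$

We claim that $g$ is bounded on $\{v\in Q\mid\|v\|\le1\}$. Otherwise choose $a_j$ in this set with $g(a_j)\ge4^j$, and put $u=\sum_{j\ge1}2^{-j}a_j$. By (i), both $u$ and $u-2^{-j}a_j$ lie in $Q$. Then (5) gives $2^j\le g(u)+c\|u\|$ for every $j$, which is absurd.

Let $N$ be a bound. Every term of the series for $p$ is subadditive. Keeping only the defect of the $k$th term, we obtain

$$Nn_k\ \ge\ \sum_ig(x_{k,i})-g\Big(\sum_ix_{k,i}\Big)\ \ge\ 2^{-k}n_k\log n_k\ =\ 2^kn_k.$$

This is false for large $k$. Hence $p$ has no linear minorant, and Lemma 2.2 applies. $\square$

**Corollary 3.1** The positive cones of $\ell_1$, of $L_1[0,1]$, of the self-adjoint trace class operators on $\ell_2$, and of the reflexive space $(\bigoplus_n\ell_1^n)_{\ell_2}$ are not multiplier cones. There is a real-valued convex function with no affine minorant on the simplex of probability measures on the compact space $\mathbb N\cup\{\infty\}$.

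**Proof.** Condition (ii) holds with $c=1$. In the two sequence spaces use unit vectors and coordinates, taken from the $n$th block in the second space. In $L_1$ use normalized indicators of disjoint intervals and the integrals over them. In the trace class use diagonal rank one projections and diagonal entries.

The simplex is affinely isomorphic to $\{v\in\ell_1^+\mid\sum v_k=1\}$. An affine minorant of $p$ on this set would extend by homogeneity to a linear minorant on $\ell_1^+$. $\square$

The next lemma treats cones such as $c_0^+$, for which (ii) fails. In it, ordinal indices range over $\omega_1$.

**Lemma 3.1** Let a convex cone $Q$ be the union of nonempty sets $A_\xi$, $\xi<\omega_1$. Assume that there are points $v_\beta\in Q$ and linear functionals $\sigma_{\beta n}$ ($\beta<\omega_1$, $n\in\mathbb N$), nonnegative on $Q$, such that:

(i) $\sigma_{\beta n}(v_\beta)\ge1$ for all $\beta,n$;

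(ii) $\sum_n\sup\sigma_{\beta n}(A_\xi)<\infty$ whenever $\xi\le\beta$.

Then $Q$ is not a multiplier cone.

**Proof.** For $\xi\le\beta$ put $\varepsilon_{\xi\beta}(m)=\sum_{n\ge m}\sup\sigma_{\beta n}(A_\xi)$. This decreases to $0$ as $m\to\infty$.

*Step 1.* We construct functions $m_\gamma:\gamma\to\mathbb N$ such that, for $\alpha<\gamma$, the functions $m_\gamma$ and $m_\alpha$ differ at only finitely many points of $\alpha$, and

$$\sum_{\beta<\gamma}2^{-m_\gamma(\beta)}\le1,\qquad\sum_{\xi\le\beta<\gamma}\varepsilon_{\xi\beta}(m_\gamma(\beta))<\infty\quad(\xi<\gamma). \tag{6}$$

Any finite number of convergent series of these kinds can be made arbitrarily small by raising finitely many values of the function. Start with the empty function. At a successor stage, extend arbitrarily and raise finitely many values.

At a limit $\gamma$, choose $0=\gamma_0<\gamma_1<\cdots$ with supremum $\gamma$, and enumerate $\gamma$ as $\xi_0,\xi_1,\dots$. On the block $[\gamma_k,\gamma_{k+1})$ let $m_\gamma$ be $m_{\gamma_{k+1}}$ with finitely many values raised. Do this so that the block contributes at most $2^{-k-1}$ to the first series in (6), and to the second series for each of $\xi_0,\dots,\xi_k$. Every block contributes a finite amount to every series, so (6) holds. Each $\alpha<\gamma$ meets only finitely many blocks, which gives the required agreement with $m_\alpha$.

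*Step 2.* For $v\in Q$ define $\Phi^\alpha(v)\in\mathbb R^{\omega_1}$ by

$$\Phi^\alpha(v)(\gamma)=\sum_{\beta<\alpha}\ \sum_{m_\alpha(\beta)\le n<m_\gamma(\beta)}\sigma_{\beta n}(v)\qquad(\gamma\ge\alpha),$$

with value $0$ for $\gamma<\alpha$. The sum has finitely many terms. The map $\Phi^\alpha$ is nonnegative, additive and positively homogeneous.

Let $B$ be the space of functions that are bounded on some tail of $\omega_1$. We claim that

$$\Phi^{\alpha'}(v)-\Phi^\alpha(v)\in B\qquad(v\in A_\xi,\ \xi\le\alpha<\alpha'). \tag{7}$$

Let $\gamma\ge\alpha'$. The indices $\beta<\alpha$ contribute to the difference only through pairs $(\beta,n)$ for which exactly one of $m_\alpha(\beta)$, $m_{\alpha'}(\beta)$ is at most $n$. These pairs form a finite set independent of $\gamma$. The remaining indices contribute at most $\sum_{\alpha\le\beta<\alpha'}\varepsilon_{\xi\beta}(m_{\alpha'}(\beta))$, which is finite by (6). This proves (7).

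For each $v$ choose $\xi(v)$ with $v\in A_{\xi(v)}$. By (7), Lemma 2.4 applies to $v\mapsto\Phi^{\xi(v)}(v)$. It gives a linear $\Lambda$ with $\Lambda(v)-\Phi^\alpha(v)\in B$ for all $\alpha\ge\xi(v)$. Put

$$p(v)=-\liminf_{\gamma\to\omega_1}\Lambda(v)(\gamma).$$

The lower limit is not $-\infty$, since $\Phi^\alpha(v)\ge0$. It is not $+\infty$, since every real function on $\omega_1$ is bounded on an uncountable set. So $p$ is finite and sublinear on $Q$.

*Step 3.* By (i), $\Phi^\alpha(v_\beta)(\gamma)\ge m_\gamma(\beta)-m_\alpha(\beta)$ for $\beta<\alpha\le\gamma$. Hence there are constants $c_\beta$ with

$$\Lambda(v_\beta)(\gamma)\ge m_\gamma(\beta)-c_\beta\quad\text{for all large }\gamma.$$

Suppose that $\lambda$ is a linear minorant of $p$. For some $N$, infinitely many $\beta$ satisfy $c_\beta-\lambda(v_\beta)\le N$. Let $s$ consist of $k$ of them. By (6) and Jensen's inequality, $\sum_{\beta\in s}m_\gamma(\beta)\ge k\log k$ for $\gamma>\max s$. Therefore

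$$-\sum_{\beta\in s}\lambda(v_\beta)\ \ge\ -p\Big(\sum_{\beta\in s}v_\beta\Big)\ \ge\ k\log k-\sum_{\beta\in s}c_\beta .$$

So $\log k\le N$ for every $k$, a contradiction. Lemma 2.2 finishes the proof. $\square$

Recall that $\mathfrak d$ is the least number of compact sets covering $\mathbb N^{\mathbb N}$. The continuum hypothesis implies $\mathfrak d=\aleph_1$.

**Theorem 3.2** Assume that:

(i) $\mathfrak d=\aleph_1$;

(ii) $Q$ is a closed convex cone in a separable Banach space $X$, and $Q-Q=X$.

Then $Q$ is a multiplier cone if and only if it has an interior point.

**Proof.** Sufficiency follows from Lemmas 2.2 and 2.3. Let $Q$ have empty interior. By the Krein–Šmulian theorem on closed generating cones (see [13]), there is $b>0$ such that every $x\in X$ is a difference of two elements of $Q$ of norm at most $b\|x\|$.

We first show that, for each nonempty compact $A\subset Q$ and $\varepsilon>0$, there are $a\in Q$ and a continuous linear functional $\sigma$, nonnegative on $Q$, with

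$$\|a\|\le\varepsilon,\qquad\sigma(a)\ge1,\qquad\sup\sigma(A)\le\varepsilon. \tag{8}$$

Put $\eta=\varepsilon^2/(4b)$, and let $u$ be the sum of the points of a finite $\eta$-net in $A$. There is $y$ with $\|y\|<\eta$ and $u-y\notin Q$. Separation gives a functional $\tau$ of norm $1$, nonnegative on $Q$, with $\tau(u)<\tau(y)<\eta$. Hence $\tau\le2\eta$ on $A$. Decomposing a unit vector on which $\tau\ge1/2$, we find $x'\in Q$ with $\|x'\|\le b$ and $\tau(x')\ge1/2$. Then $a=\varepsilon x'/b$ and $\sigma=2b\tau/\varepsilon$ satisfy (8).

The Polish space $Q$ is a continuous image of $\mathbb N^{\mathbb N}$. By (i), it is a union of nonempty compact sets $A_\xi$, $\xi<\omega_1$. For each $\beta$, list the sets $A_\xi$, $\xi\le\beta$, in a sequence, allowing repetitions. Apply (8) to the union of the first $n+1$ of them, with $\varepsilon=2^{-n}$, to get $a_{\beta n}$ and $\sigma_{\beta n}$. Lemma 3.1 now applies with $v_\beta=\sum_na_{\beta n}$. $\square$

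**Corollary 3.2** If $\Gamma$ is uncountable and $1\le r<\infty$, the positive cones of $c_0(\Gamma)$ and $\ell_r(\Gamma)$ are not multiplier cones. No hypothesis on $\mathfrak d$ is needed.

**Proof.** We may assume $\omega_1\subset\Gamma$. Let $A_\xi$ consist of the nonnegative elements vanishing on $[\xi,\omega_1)$. These sets cover the cone, since supports are countable. Apply Lemma 3.1 with $\sigma_{\beta n}(v)=v(\beta)$ and with $v_\beta$ the unit vector at $\beta$. $\square$

**Remark 3.1** For closed cones in Banach spaces, the failure cannot be detected on a subspace of countable dimension. Let $W'$ be spanned by vectors $a_j-b_j$, where $a_j,b_j\in Q$ and $j\in\mathbb N$. Put $u=\sum_j\varepsilon_j(a_j+b_j)$ with $\varepsilon_j>0$ small enough for convergence. Then $Q\cap W'\subset Q_u$. By Lemma 2.3, problem (3) restricted to $Q\cap W'$ has a Kuhn–Tucker multiplier.

## 4. Lagrangian Multipliers without Interior Points

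Write $g\le^*f$ if $g(k)\le f(k)$ for all large $k$.

**Definition 4.1** Hypothesis $(\ast)$ states that some regular uncountable cardinal $\kappa$ has the following two properties.

(a) There are $f_\alpha\in\mathbb N^{\mathbb N}$, $\alpha<\kappa$, such that each $g\in\mathbb N^{\mathbb N}$ satisfies $g\le^*f_\alpha$ for all sufficiently large $\alpha$.

(b) For any numbers $\chi(\alpha,\beta)\in\mathbb N$, $\alpha<\beta<\kappa$, there are $n\in\mathbb N$ and an unbounded $S\subset\kappa$ such that the sets

$$B_\alpha=\{\beta\mid\alpha<\beta<\kappa,\ \chi(\alpha,\beta)=n\},\qquad\alpha\in S,$$

have the finite intersection property.

**Theorem 4.1** Assume that:

(i) $(\ast)$ holds;

(ii) $Q$ is a closed convex cone in a separable Banach space $X$;

(iii) there is a constant $c$ such that, for each finite subset $A$ of the unit ball, some $a\in Q$ satisfies $\|a\|\le c$ and $a-A\subset Q$.

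Then $Q$ is a multiplier cone. Consequently, for a problem with constraint cone $Q$ satisfying (C), condition (R) is equivalent to the existence of either kind of multiplier.

**Proof.** Write $x\le y$ for $y-x\in Q$. Let $(d_j)_{j\ge0}$ be dense in the unit ball. By (iii), choose $a_m\in Q$ with $\|a_m\|\le c$ and $a_m\ge d_0,\dots,d_m$. Put

$$u_\alpha=\sum_{m\ge0}2^{-m}a_m+\sum_{k\ge0}2^{-k}a_{f_\alpha(k)}\in Q.$$

By successive approximation, each $x$ in the unit ball has the form $\sum_{k\ge0}2^{-k}d_{g(k)}$ with $g\in\mathbb N^{\mathbb N}$. If $g\le^*f_\alpha$, a tail of this series is at most $u_\alpha$. The finitely many other terms are controlled by $d_j\le a_j\le2^ju_\alpha$. So (a) gives

$$\text{each }v\in Q\text{ lies in }Q_{u_\alpha}\text{ for all sufficiently large }\alpha. \tag{9}$$

Let $p:Q\to\mathbb R$ be sublinear. By Lemma 2.3, there are linear functionals $\lambda_\beta$ on $X$ with $\lambda_\beta\le p$ on $Q_{u_\beta}$. Apply (b) to

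$$\chi(\alpha,\beta)=\big\lceil|\lambda_\beta(u_\alpha)|\big\rceil,$$

and take an ultrafilter $\mathcal U$ on $\kappa$ containing every $B_\alpha$, $\alpha\in S$. Since $S$ is unbounded, $\mathcal U$ contains all tails of $\kappa$.

Fix $v\in Q$. By (9), there are $\alpha\in S$ and $t>0$ with $v'=tu_\alpha-v\in Q$. For all large $\beta$, both $v$ and $v'$ lie in $Q_{u_\beta}$. If moreover $\beta\in B_\alpha$, then

$$-tn-p(v')\ \le\ t\lambda_\beta(u_\alpha)-\lambda_\beta(v')\ =\ \lambda_\beta(v)\ \le\ p(v).$$

Therefore $\lambda(v)=\lim_{\mathcal U}\lambda_\beta(v)$ is finite and at most $p(v)$. The limit then exists on $Q-Q$ and is linear. Lemmas 2.2 and 2.1 give the conclusions. $\square$

It remains to show that $(\ast)$ can hold. We use the following classical property.

**Lemma 4.1** (See [14,15].) A weakly compact cardinal $\kappa$ is strongly inaccessible. For any family of at most $\kappa$ subsets of $\kappa$, there is a proper $\kappa$-complete filter on $\kappa$ that contains all tails and contains each member of the family or its complement.

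The proof of the next theorem is a simple instance of the methods of [12], and is included for completeness.

**Theorem 4.2** Let $\kappa$ be weakly compact, and let $\mathbb P$ be the finite support iteration of Hechler forcing of length $\kappa$. Then $\mathbb P$ forces $(\ast)$.

**Proof.** We recall the standard facts (see [12,15]). A Hechler condition is a pair $(s,g)$ with *stem* $s\in\mathbb N^{<\omega}$ and $g\in\mathbb N^{\mathbb N}$. Finitely many conditions with the same stem have a common extension, obtained by taking the maximum of their second components.

The iteration $\mathbb P$ is ccc. Its conditions have finite domains in $\kappa$, and those whose stems are given ground model sequences are dense. We use only such conditions. With nice names, $|\mathbb P|=\kappa$ and each proper initial part of the iteration has size less than $\kappa$.

The cardinal $\kappa$ stays regular. Every real appears at a stage below $\kappa$ and is eventually dominated by all later Hechler reals. This proves (a).

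For (b), let $q$ force that $\dot\chi$ is a function as in (b). For $\alpha<\beta$ choose $q_{\alpha\beta}\le q$ forcing $\dot\chi(\alpha,\beta)=n_{\alpha\beta}$. Enumerate its domain as $\xi_{\alpha1}(\beta)<\xi_{\alpha2}(\beta)<\cdots$. Apply Lemma 4.1 to all sets of $\beta$ defined by one of the following conditions, with all other parameters fixed:

* $n_{\alpha\beta}=n$;
* the stems of $q_{\alpha\beta}$, in order, form a given finite list;
* $\xi_{\alpha i}(\beta)=\eta$;
* $\xi_{\alpha i}(\beta)=\xi_{\alpha'j}(\beta)$;
* $q_{\alpha\beta}\restriction\delta=r$.

There are at most $\kappa$ such sets. "Almost all" refers to the resulting filter.

Fix $\alpha$. By $\kappa$-completeness, for almost all $\beta$ the number $n_{\alpha\beta}$ has a fixed value $n_\alpha$, and the list of stems has a fixed value $(s_{\alpha i})_i$. Each function $\xi_{\alpha i}$ is either constant almost everywhere or exceeds any given $\delta<\kappa$ almost everywhere. The constant ones form an initial segment of the list. The restriction of $q_{\alpha\beta}$ to these constant coordinates has fewer than $\kappa$ possible values, so it equals a fixed condition $r_\alpha$ for almost all $\beta$. Thus

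$$q_{\alpha\beta}\restriction\delta=r_\alpha\quad\text{for almost all }\beta,\qquad\text{whenever }\operatorname{dom}r_\alpha\subset\delta<\kappa. \tag{10}$$

Taking $\delta$ also above $\operatorname{dom}q$ shows that $r_\alpha\le q$.

Let $[\xi_{\alpha i}]$ be the class of $\xi_{\alpha i}$ modulo equality almost everywhere. The map $\pi_\alpha:[\xi_{\alpha i}]\mapsto s_{\alpha i}$ is a finite function with values in a countable set. By the $\Delta$-system lemma, there are $A\subset\kappa$ of size $\kappa$ and $n\in\mathbb N$ such that $n_\alpha=n$ for $\alpha\in A$, and any two $\pi_\alpha$, $\alpha\in A$, agree on their common domain.

Let $\dot S$ name the set of $\alpha\in A$ for which $r_\alpha$ is in the generic filter. If $q$ forced $\dot S$ to be bounded, the ccc would give a fixed bound below $\kappa$. This is impossible, since for every $\alpha\in A$ the condition $r_\alpha\le q$ forces $\alpha\in\dot S$. So some $q'\le q$ forces $\dot S$ to be unbounded.

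Let $J\subset A$ be finite and nonempty, and let $r\le q'$ force $J\subset\dot S$. Extending $r$, we may assume that $r\le r_\alpha$ for all $\alpha\in J$. Choose $\delta<\kappa$ above $\operatorname{dom}r$. For almost all $\beta$, the following hold together:

* $\beta>\max J$;
* $q_{\alpha\beta}\restriction\delta=r_\alpha$ and $n_{\alpha\beta}=n$ for each $\alpha\in J$;
* the conditions $q_{\alpha\beta}$, $\alpha\in J$, have equal stems at common coordinates.

For the last point, two of the functions $\xi_{\alpha i}$ either differ almost everywhere or have the same class. In the second case their stems agree by the choice of $A$.

Fix such a $\beta$. Take $r$ below $\delta$, and merge the conditions $q_{\alpha\beta}$ coordinatewise from $\delta$ on. The result extends $r$ and every $q_{\alpha\beta}$, $\alpha\in J$, so it forces $\dot\chi(\alpha,\beta)=n$ for all $\alpha\in J$. By density, $q'$ forces that $n$ and $\dot S$ satisfy (b). Since $q$ and $\dot\chi$ were arbitrary, (b) is forced. $\square$

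**Corollary 4.1** Let $Q$ be the positive cone of $c_0$, of $C_0(\mathbb R^d)$ with $d\ge1$, or of the self-adjoint compact operators on $\ell_2$. If ZFC is consistent with a weakly compact cardinal, then the statement "$Q$ is a multiplier cone" is neither provable nor refutable in ZFC.

**Proof.** Each cone is closed and generating in a separable Banach space, and has empty interior. By Theorem 3.2, the statement is false under the continuum hypothesis.

Condition (iii) of Theorem 4.1 holds in the two lattices with $a=\max_{x\in A}|x|$. For the operators, the positive elements of norm less than $1$ in a $C^*$-algebra form an upward directed set [16, Theorem 1.4.2]. Applying this to $|x|/2$, $x\in A$, gives (iii) with $c=2$. By Theorems 4.1 and 4.2, the statement is true in the Hechler extension. $\square$

By Corollary 3.2, separability cannot be omitted from Theorem 4.1, and by Corollary 3.1 neither can condition (iii). Two questions are not settled here: whether the large cardinal is needed in Corollary 4.1, and whether $\ell_r^+$, $1<r<\infty$, can consistently be a multiplier cone.

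## References

[1] Y. Huang, Z. Li, Optimality conditions and Lagrangian multipliers of vector optimization with set-valued maps in linear spaces, *OR Transactions* 5 (2001).

[2] Z.-A. Zhou, X.-M. Yang, J.-W. Peng, Optimality conditions of set-valued optimization problem involving relative algebraic interior in ordered linear spaces, *Optimization* 63 (2014).

[3] D. V. Cuong, B. S. Mordukhovich, N. M. Nam, A. Cartmell, Algebraic core and convex calculus without topology, arXiv:2001.00276.

[4] D. V. Cuong, T. Tran, Duality theory on vector spaces, arXiv:2311.13241.

[5] D. Gale, A geometric duality theorem with economic applications, *Rev. Econom. Stud.* 34 (1967).

[6] S. Simons, Extended and sandwich versions of the Hahn–Banach theorem, *J. Math. Anal. Appl.* 21 (1968).

[7] B. Anger, J. Lembcke, Hahn–Banach type theorems for hypolinear functionals, *Math. Ann.* 209 (1974).

[8] M. Ribe, Examples for the nonlocally convex three space problem, *Proc. Amer. Math. Soc.* 73 (1979).

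[9] N. J. Kalton, The three space problem for locally bounded F-spaces, *Compositio Math.* 37 (1978).

[10] K. Kunen, *Set Theory: An Introduction to Independence Proofs*, North-Holland, 1980.

[11] A. Dow, P. Simon, J. E. Vaughan, Strong homology and the proper forcing axiom, *Proc. Amer. Math. Soc.* 106 (1989).

[12] J. Bergfalk, C. Lambie-Hanson, Simultaneously vanishing higher derived limits, *Forum Math. Pi* 9 (2021).

[13] T. Andô, On fundamental properties of a Banach space with a cone, *Pacific J. Math.* 12 (1962).

[14] H. J. Keisler, A. Tarski, From accessible to inaccessible cardinals, *Fund. Math.* 53 (1964).

[15] T. Jech, *Set Theory*, third edition, Springer, 2003.

[16] G. K. Pedersen, *$C^*$-Algebras and Their Automorphism Groups*, Academic Press, 1979.
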